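# Exact Tensor Recovery under Mutual Incoherence Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Mu, Goldfarb and Wright showed that minimizing a sum of nuclear norms recovers a tensor from incomplete and corrupted entries under two hypotheses. One unfolding must be incoherent, and the sum $\mathcal T$ of the polar factors of all unfoldings must have small entries (*mutual incoherence*). We ask whether the second hypothesis suffices by itself. For matrices it implies the first. For order $K\ge3$ it does not, because the polar factors can cancel, and we determine the cost of this cancellation. For tensors of side $n$ with $n^K\|\mathcal T\|_\infty^2\le\nu$ and condition number at most $\kappa$, the convex model needs the sampling rate
$$\min\{1,\ \nu/n+(\kappa\nu/n)^K\},$$
up to logarithmic factors. The term $(\kappa\nu/n)^K$ is necessary for every method. In terms of the Tucker rank $r$, the worst cancellation factor has exact order $(1+(K-1)^2)^r$.

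**Keywords:** robust tensor completion, sum of nuclear norms, mutual incoherence, polar decomposition, condition number.

**Mathematics Subject Classification:** 15A69, 15A83, 90C25

## 1 Introduction

Multiway data are often modeled by tensors of low Tucker rank. A standard convex method for restoring their missing or corrupted entries minimizes the sum of the nuclear norms (SNN) of the unfoldings [12]. Huang, Mu, Goldfarb and Wright [9] gave an exact recovery guarantee for this method. They assume the usual matrix incoherence conditions for one unfolding. To account for the other modes, they add a *mutual incoherence* condition, which bounds the entries of the sum $\mathcal T$ of the polar factors of all the unfoldings.

In [9] the second condition supplements the first. However, $\mathcal T$ is the gradient of the SNN along the manifold of tensors of fixed Tucker rank, and it is the object that a dual certificate has to imitate. This suggests a question.

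> Does mutual incoherence alone guarantee exact recovery?

The answer depends on the singular values, which play no role in exact matrix recovery by the nuclear norm. Let $\nu$ be the mutual incoherence parameter and $\kappa$ the condition number (Definition 2.1). We make three contributions.

1. We determine how much coherence the sum $\mathcal T$ can hide through cancellation. The factor is at most $\min\{\kappa,\,2(1+(K-1)^2)^r\}$. The underlying cancellation bound is sharp up to logarithms in $\kappa$, and up to a constant factor in $r$.

2. We prove exact recovery, with a constant fraction of gross errors, at sampling rate $[\nu/n+(\kappa\nu/n)^K]\log^2n$. No unfolding is assumed to be incoherent. In particular, the first hypothesis of [9] can be dropped at no cost in the rate whenever $\kappa\le(n/\nu)^{1-1/K}$.

3. We show that this rate is optimal for the SNN model up to logarithms. For larger $\kappa$ it is optimal among all methods, tractable or not. At rank $O(\log n)$, a single missing entry can already make a mutually incoherent tensor unrecoverable.

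### 1.1 Preliminary: Incoherence in Low-rank Recovery

- **[Matrices]** For $K=2$ we have $\mathcal T=2UV^\top$. The rows and columns of $UV^\top$ have the same lengths as the rows of $U$ and $V$. So an entrywise bound on $UV^\top$ implies standard incoherence, and our question is trivial. Chen [3] studied the opposite question and showed that the entrywise bound is unnecessary for completion. The optimal rate under standard incoherence, $\mu r\log n/n$, was obtained recently in [6, 18].

- **[Tensors]** The closest result is [9], whose sampling rate is of order $r\log^2n/n$ when its incoherence parameter is bounded. The SNN cannot go below order $r/n$ [13, 14]. Other methods use fewer samples when all modes are incoherent [17, 19]. The robust methods of [1, 4] handle deterministic error patterns, but they assume bounded spikiness or incoherence of all modes, and their error tolerance decays polynomially in $\kappa$. We know of no earlier guarantee under mutual incoherence alone.

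### 1.2 Notation and Tensor Basics

We fix $K\ge3$ and consider $K$-way tensors of size $n\times\dots\times n$, with $n\geq2$. Put
$$N=n^K,\qquad M=n^{K-1},\qquad \beta=1+(K-1)^2 .$$
All constants depend only on $K$. The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral or Euclidean norm.

**Unfoldings:** The mode-$i$ unfolding has rank $r_i$ and compact singular value decomposition $\mathcal X_{(i)}=U_i\Sigma_iV_i^\top$. Its polar factor is $U_iV_i^\top$. We write $\operatorname{fold}_i$ for the inverse of unfolding, and $(\mathcal X\times_iB)_{(i)}=B\mathcal X_{(i)}$. The columns of $V_i$ lie in $\bigotimes_{j\ne i}\operatorname{range}(U_j)$.

**Projections:** $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero, and $\mathcal P_{T_i^\perp}Z=(I-U_iU_i^\top)Z(I-V_iV_i^\top)$.

### 1.3 Organization of the Paper

Section 2 describes the model, examines what $\mathcal T$ says about the tensor, and states the recovery results. Section 3 contains the proofs. Section 4 discusses the remaining gaps.

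## 2 Robust Tensor Completion without an Incoherent Mode

- **[Observations]** Fix a nonzero tensor $\mathcal X_0$ and an arbitrary tensor $\bar{\mathcal E}$ of error values. Each entry belongs to $\Omega$ independently with probability $\rho$. Each element of $\Omega$ belongs to $\Lambda$ independently with probability $\gamma$. We observe $\Omega$ and $\mathcal B=\mathcal P_\Omega\mathcal X_0+\mathcal E_0$, where $\mathcal E_0=\mathcal P_\Lambda\bar{\mathcal E}$.

- **[SNN model]** We use the model of [9] with equal weights:
$$\min_{\mathcal X,\mathcal E}\ \lambda\sum_{i=1}^K\|\mathcal X_{(i)}\|_*+\|\mathcal E\|_1+\frac\tau2\big(\|\mathcal X\|_F^2+\|\mathcal E\|_F^2\big)\quad\text{s.t.}\quad\mathcal P_\Omega(\mathcal X+\mathcal E)=\mathcal B.\tag{2.1}$$
*SNN completion* is the case $\gamma=\tau=0$, with $\mathcal E$ constrained to be zero.

- **[Singleton model]** A Singleton model is the completion problem in which only one of the $K$ nuclear norms is kept.

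### 2.1 The Mutual Incoherence Condition

**Definition 2.1.** For a nonzero tensor $\mathcal X$, let
$$\mathcal T(\mathcal X)=\sum_{i=1}^K\operatorname{fold}_i(U_iV_i^\top),\qquad \nu(\mathcal X)=N\|\mathcal T(\mathcal X)\|_\infty^2,\qquad \kappa(\mathcal X)=\max_i\|\Sigma_i\|\,\|\Sigma_i^{-1}\|.$$
We also write $r=\max_ir_i$ and $\chi=\min\{\kappa,\,2\beta^r\}$.

In this notation, the mutual incoherence condition (2.9) of [9] reads $\nu\le K^2\mu^2r_k$, where $k$ is the distinguished mode.

The polar factor of a matrix forgets all the singular values, and the matrices that share one fill a flat part of a nuclear norm sphere after normalization (see [8]). Tensors of higher order behave differently. Call $\mathcal X=\sum_c\mathcal X_c$ an *orthogonal direct sum* if, in every mode, the column spaces of the summands are pairwise orthogonal.

**Proposition 2.2.** *We have $\mathcal T(\mathcal X')=\mathcal T(\mathcal X)$ if and only if $\mathcal X'$ is obtained by writing $\mathcal X$ as an orthogonal direct sum and multiplying each summand by a positive number.*

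Thus $\mathcal T$ determines an indecomposable tensor up to scale. A bound on $\mathcal T$ nevertheless controls the coherence of $\mathcal X$ only with a loss, which is governed by the matrices
$$A_i=U_i^\top\mathcal T_{(i)}V_i .$$

**Theorem 2.3.** *For every nonzero tensor and every mode $i$,*
$$r_i\le\nu,\qquad \|A_i^{-1}\|^2\le\chi,\qquad \max_a\|U_i^\top e_a\|^2\le\frac{\chi\nu}{n}.\tag{2.2}$$
*For $r\le n$, the supremum of $\|A_1^{-1}\|^2$ over tensors with all ranks at most $r$ lies between $\beta^{r-1}/K^2$ and $2\beta^r$.*

For matrices $A_i=2I$, whereas for three-way tensors the worst value of $\|A_i^{-1}\|^2$ has order $5^r$. The first inequality in (2.2) also shows that mutual incoherence forces *every* mode to have low rank.

### 2.2 Main Results

Combining (2.2) with optimal matrix completion [6] on one unfolding gives the rate $\chi\nu\log n/n$. The SNN model does much better.

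**Theorem 2.4.** *There are constants $C_0,C_1$ with the following property. Let $\nu$ and $\chi$ be the parameters of $\mathcal X_0$. Suppose that $\gamma\le1/4$,*
$$1\ge\rho\ge C_0\left[\frac\nu n+\Big(\frac{\chi\nu}{n}\Big)^K\right]\log^2n,\qquad \lambda=C_1\sqrt{\rho M\log n}.\tag{2.3}$$
*Then, with probability at least $1-1/N$, the pair $(\mathcal X_0,\mathcal E_0)$ is the unique solution of (2.1) for every $\tau\ge0$ such that $\tau(\|\mathcal X_0\|_\infty+\|\mathcal E_0\|_\infty)<\rho/(128N)$.*

The weight $\lambda$ requires no knowledge of $\mathcal X_0$. To state the converse, let $\mathfrak C(\nu,\kappa)$ be the class of tensors with $\nu(\mathcal X)\le\nu$ and $\kappa(\mathcal X)\le\kappa$.

**Theorem 2.5.** *Let $n$ be sufficiently large, $\gamma=0$, $\ell=(\log n)^{7K}$ and $\nu,\kappa\in[\ell,n]$.*

*(a) Put $m=\lceil\ell n/(\kappa\nu)\rceil$. There are two tensors in $\mathfrak C(\nu,\kappa)$ such that every recovery method fails on at least one of them with probability at least $\frac12(1-\rho)^{m^K}$. On either tensor, each Singleton model fails with probability at least $(1-\rho)^m$.*

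*(b) There is a tensor in $\mathfrak C(\nu,1)$ on which SNN completion succeeds with probability $O(\rho n/\nu)$.*

*(c) There are two tensors that differ in exactly one entry, have all ranks equal to $K\lceil\log_\beta n\rceil+K$, and satisfy $\nu(\mathcal X)=O(\log^Kn)$.*

Since $\chi\le\kappa$ and completion is trivial at $\rho=1$, the two theorems give the following.

**Corollary 2.6.** *Let $\nu,\kappa\in[\ell,n]$. Up to powers of $\log n$, the least rate at which SNN completion recovers each member of $\mathfrak C(\nu,\kappa)$ with probability at least $3/4$ is*
$$\min\Big\{1,\ \frac\nu n+\Big(\frac{\kappa\nu}n\Big)^K\Big\}.$$
*If $\kappa\ge(n/\nu)^{1-1/K}$, no method improves on this rate by more than a power of $\log n$.*

For $K=3$ and $\nu=\ell$, the required numbers of entries are as follows, with logarithms omitted.

| Condition number | SNN completion | Any Singleton model |
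|---|---|---|
| $\kappa\le n^{2/3}$ | $n^2$ | at least $\kappa n^2$ |
| $n^{2/3}\le\kappa\le n$ | $\kappa^3$, optimal among all methods | at least $\kappa n^2$ |

The authors of [9] ask for bounds that explain why the SNN can outperform the Singleton model. At $\kappa=n^{2/3}$, our results exhibit one mechanism for this, with a gap of $n^2$ against $n^{8/3}$ entries.

Without any bound on $\kappa$, the critical rank has order $\log n$. Indeed, let $\nu$ be polylogarithmic. By Theorem 2.4, a vanishing fraction of the entries suffices when $r\le(1-\varepsilon)\log_\beta n$. By Theorem 2.5(c), even $N-1$ entries may not suffice when $r$ is about $K\log_\beta n$.

## 3 Architecture of the Proof

We use the golfing scheme of Gross [5], adapted to corruptions as in [11, 9]. The usual scheme projects each residual orthogonally onto a tangent space, which here would expose the coherence of the $V_i$. We instead use an oblique operator built from the rows of $\mathcal T$, which are flat by assumption. A modified residual update also appears in golfing for anisotropic compressed sensing [10].

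### 3.1 Sampling Schemes and Model Randomness

Let $J=\lceil2\log_2N\rceil$. Take independent Bernoulli sets $\Gamma_1,\dots,\Gamma_J$, called batches, with rates
$$q_j=\frac\rho8\Big(2^{-j}+\frac1J\Big).$$
Their union $\Gamma$ is a Bernoulli set with rate $q\le\rho/4$.

We treat the signs of the errors by a coupling adapted from [2, 11]. Let $\sigma_x\in\{\pm1\}$ be the sign of $\bar{\mathcal E}_x$, chosen arbitrarily at zeros. Independently of the batches, let $\mathcal S'$ have independent entries that equal $1$ and $-1$ with probability $\gamma\rho/(1-q)\le\rho/3$ each, and are zero otherwise.

Declare $x$ corrupted if $x\notin\Gamma$ and $\mathcal S'_x=\sigma_x$. This has probability $\gamma\rho$. Declare $x$ observed and clean if $x\in\Gamma$ or $\mathcal S'_x=-\sigma_x$. This has probability $q+\gamma\rho\le(1-\gamma)\rho$, and we raise it to $(1-\gamma)\rho$ with independent coins on the remaining entries. The result has the law prescribed in Section 2.

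The tensor $\mathcal S=\mathcal P_{\Gamma^c}\mathcal S'$ is supported on $\Omega\setminus\Gamma$ and agrees with $\operatorname{sgn}\mathcal E_0$ on the support of $\mathcal E_0$. Moreover,
$$\mathcal S=\tfrac12(\mathcal S'+\mathcal S''),\qquad \mathcal S''=\mathcal P_{\Gamma^c}\mathcal S'-\mathcal P_\Gamma\mathcal S'.\tag{3.1}$$
By symmetry, $\mathcal S''$ has the same law as $\mathcal S'$ and is also independent of the batches.

### 3.2 Supporting Lemmas

**Proof of Proposition 2.2.** Polar factors of an orthogonal direct sum are computed blockwise, which gives sufficiency.

Conversely, suppose $\mathcal T(\mathcal X')=\mathcal T(\mathcal X)$. Pairing with $\mathcal X'$ gives
$$\sum_i\langle U_iV_i^\top,\mathcal X'_{(i)}\rangle=\sum_i\|\mathcal X'_{(i)}\|_*.$$
Equality must hold term by term, so $\mathcal X'_{(i)}=U_iS_iV_i^\top$ with $S_i\succeq0$. Exchanging the two tensors shows that their ranks agree, so $S_i\succ0$.

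Restrict to the column spaces, so that $U_i=I$. Then $\mathcal X'=\mathcal X\times_iB_i$ for every $i$, where $B_i=S_i\Sigma_i^{-1}$ is diagonalizable with positive eigenvalues. Products in different modes commute, so $\mathcal X\times_ip(B_i)$ is independent of $i$ for every polynomial $p$. (This is the centroid argument for direct decompositions; see [16].) Let $p_c$ be the Lagrange polynomials on the union of the spectra, and put $\mathcal X_c=\mathcal X\times_ip_c(B_i)$. Then $\mathcal X=\sum_c\mathcal X_c$ and $\mathcal X'=\sum_cc\,\mathcal X_c$.

It remains to prove orthogonality. We have $(\mathcal X_c)_{(i)}=p_c(B_i)\Sigma_iV_i^\top$, and $p_c(B_i)\Sigma_i$ is symmetric. The column space of this unfolding is the eigenspace $L_{i,c}$ of $B_i$, and its row space is therefore $V_iL_{i,c}$. This row space lies in $\bigotimes_{j\ne i}L_{j,c}$.

Fix $c\ne d$, and let $s_i<1$ be the cosine of the smallest angle between $L_{i,c}$ and $L_{i,d}$. Since $V_i$ is an isometry, $s_i\le\prod_{j\ne i}s_j$. Hence $s=\max_is_i$ satisfies $s\le s^{K-1}$. As $K\ge3$ and $s<1$, we get $s=0$. □

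**Proof of (2.2).** With $H_j=U_j\Sigma_j^{-1}U_j^\top$ we have $\mathcal T=\sum_j\mathcal X\times_jH_j$. Therefore $\mathcal T_{(i)}=U_iV_i^\top+\mathcal X_{(i)}H$, where $H\succeq0$ is the Kronecker sum of the $H_j$ with $j\ne i$. It follows that $\mathcal T_{(i)}V_i=U_iA_i$ and
$$A_i=\Sigma_i^{1/2}\big(I+\Sigma_i^{1/2}V_i^\top HV_i\Sigma_i^{1/2}\big)\Sigma_i^{-1/2}.$$
So $\|A_i^{-1}\|^2\le\kappa$, and the eigenvalues of $A_i$ are real and at least $1$. In particular, $r_i\le\|A_i\|_F^2\le\|\mathcal T\|_F^2\le\nu$.

For the bound in terms of $r$ we use the departure from normality, in the spirit of [7]. By Schur's theorem, $A_i$ is orthogonally similar to $D+R$, where $D\succeq I$ is diagonal and $R$ is strictly upper triangular. Since $A_i-I$ is a compression of the sum of the other $K-1$ polar factors,
$$\|R\|_F\le\|A_i-I\|_F\le(K-1)\sqrt r .$$
Suppose that $y^\top=x^\top(D+R)$ is a unit vector. Let $R_j$ be the $j$th column of $R$, and let $x_{<j}=(x_1,\dots,x_{j-1})$. Then $|x_j|\le|y_j|+\|R_j\|\,\|x_{<j}\|$, so Cauchy–Schwarz gives
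$$1+\|x_{<j+1}\|^2\le(1+y_j^2+\|R_j\|^2)(1+\|x_{<j}\|^2).$$
Multiply these inequalities, pad the product to $r$ factors with ones, and apply the arithmetic–geometric mean inequality. This yields $\|x\|^2\le(\beta+1/r)^r\le2\beta^r$, that is, $\|A_i^{-1}\|^2\le2\beta^r$.

Finally, $U_i=\mathcal T_{(i)}V_iA_i^{-1}$, and each row of $\mathcal T_{(i)}$ has squared norm at most $\nu/n$. □

The sharpness claim in Theorem 2.3 is proved in Section 3.4. Until then, assume (2.3), let all singular vectors refer to $\mathcal X_0$, and put
$$u=\chi\nu/n\le1,\qquad\theta=u^K+1/n .$$
Since $\nu\ge1$, we have $\rho\ge C_0\theta\log^2n$.

**Lemma 3.1.** *The identity on tensors decomposes as $\mathsf I=\mathsf Q+\sum_{i=1}^K\mathsf W_i$, with the following properties.*

*(i) As an $N\times N$ matrix, $\mathsf Q$ has entries of magnitude at most $(K+1)\theta$ and rows of norm at most $(K+1)\sqrt\theta$.*

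*(ii) $(\mathsf W_i\mathcal Z)_{(i)}=(I-U_iU_i^\top)\mathcal Z_{(i)}F_i$, where $F_iV_i=0$, $\|F_i\|\le2\sqrt n$ and $\|F_i\|_F\le2\sqrt M$.*

*Proof.* Define $\widetilde V_i^\top=A_i^{-1}U_i^\top\mathcal T_{(i)}$, so that $\widetilde V_i^\top V_i=I$. Each column of $\mathcal T_{(i)}$ has squared norm at most $\nu/M$. By (2.2) and $M\ge n^2$,
$$\|\widetilde V_i^\top e_b\|^2\le\frac{un}{M}\le\frac un,\qquad\|\widetilde V_i\|_F^2\le n,\qquad\|V_i^\top e_b\|^2\le u^{K-1}.\tag{3.2}$$
The last bound holds because the columns of $V_i$ lie in $\bigotimes_{j\ne i}\operatorname{range}(U_j)$.

Let $\mathsf P_i\mathcal Z=\mathcal Z\times_iU_iU_i^\top$, and set
$$\mathsf Q=\mathsf P_1\cdots\mathsf P_K+\sum_i\mathsf Q_i,\qquad(\mathsf Q_i\mathcal Z)_{(i)}=(I-U_iU_i^\top)\mathcal Z_{(i)}V_i\widetilde V_i^\top .$$
The orthogonal projection $\mathsf P_1\cdots\mathsf P_K$ has entries and squared row norms at most $u^K$ in magnitude. The entry of $\mathsf Q_i$ in position $((a,b),(a',b'))$ is
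$$(I-U_iU_i^\top)_{aa'}\,\langle\widetilde V_i^\top e_b,\,V_i^\top e_{b'}\rangle .$$
By (3.2), its magnitude is at most $\sqrt{u^K/n}\le\theta$. Since $V_i^\top V_i=I$, its squares sum over $(a',b')$ to at most $\|\widetilde V_i^\top e_b\|^2\le\theta$. This proves (i).

In the $i$th unfolding, $\mathsf P_1\cdots\mathsf P_{i-1}$ acts as right multiplication by an orthogonal projector $\Pi_i$ with $\Pi_iV_i=V_i$. The telescoping identity
$$\mathsf I-\mathsf P_1\cdots\mathsf P_K=\sum_i\mathsf P_1\cdots\mathsf P_{i-1}(\mathsf I-\mathsf P_i)$$
gives the decomposition with $F_i=\Pi_i-V_i\widetilde V_i^\top$. Then $F_iV_i=0$, and the norm bounds follow from (3.2). □

We use the matrix Bernstein inequality [15, Theorem 1.6]. If $Z_k$ are independent centered $d_1\times d_2$ matrices with $\|Z_k\|\le R$, and both $\|\sum\mathbb EZ_kZ_k^\top\|$ and $\|\sum\mathbb EZ_k^\top Z_k\|$ are at most $v$, then
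$$\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

**Lemma 3.2.** *There is a constant $C_2\ge1$ with the following property. Let $\Xi$ have independent centered entries with $|\Xi_x|\le B$ and $\mathbb E\,\Xi_x^2\le pB^2$, where $p\ge\theta\log n$. With probability at least $1-N^{-4}$,*
$$\|\mathsf Q\Xi\|_\infty\le C_2B\sqrt{p\theta\log n},\qquad\max_i\|(\mathsf W_i\Xi)_{(i)}\|\le C_2B\sqrt{pM\log n}.$$

*Proof.* For each entry of $\mathsf Q\Xi$, Bernstein's inequality applies with $R=(K+1)\theta B$ and $v=(K+1)^2p\theta B^2$. For $\Xi_{(i)}F_i=\sum_{a,b}\Xi_{ab}\,e_ae_b^\top F_i$, it applies with $R=2B\sqrt n$ and $v=4pMB^2$, because
$$\max\{\|F_i\|_F^2,\ n\|F_i\|^2\}\le4M .$$
In both cases $R\log n\le\sqrt{v\log n}$, since $p\ge\theta\log n\ge(\log n)/n$. A union bound over the entries and the modes completes the proof. □

### 3.3 Dual Certificates

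Set $C_1=4C_2$, and define
$$\Phi(\Delta)=\|\mathcal P_\Gamma\Delta\|_1+\lambda\sum_i\|\mathcal P_{T_i^\perp}\Delta_{(i)}\|_* .$$
By Lemma 3.1(ii), $(\mathsf W_i\mathcal Z)_{(i)}$ is fixed by $\mathcal P_{T_i^\perp}$. Hence, for all $\mathcal Z$ and $\Delta$,
$$|\langle(\mathsf I-\mathsf Q)\mathcal Z,\Delta\rangle|\le\lambda^{-1}\max_i\|(\mathsf W_i\mathcal Z)_{(i)}\|\cdot\big(\Phi(\Delta)-\|\mathcal P_\Gamma\Delta\|_1\big).\tag{3.3}$$

**Lemma 3.3.** *Let $\mathcal Z$ be independent of the batches. With probability at least $1-JN^{-4}$, every $\Delta$ satisfies*
$$|\langle\mathcal Z,\Delta\rangle|\le\|\mathcal Z\|_\infty\big(32\rho^{-1}\Phi(\Delta)+N^{-4}\|\Delta\|_1\big).$$

*Proof.* Condition on $\mathcal Z$ and scale it so that $\|\mathcal Z\|_\infty=1$. Starting from $\mathcal Z^0=\mathcal Z$, define
$$\mathcal D^j=(\mathsf I-q_j^{-1}\mathcal P_{\Gamma_j})\mathcal Z^{j-1},\qquad\mathcal Z^j=\mathsf Q\mathcal D^j,\qquad\mathcal Y=\sum_{j=1}^Jq_j^{-1}\mathcal P_{\Gamma_j}\mathcal Z^{j-1}.$$
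Telescoping gives
$$\mathcal Z=\mathcal Y+(\mathsf I-\mathsf Q)\sum_j\mathcal D^j+\mathcal Z^J.\tag{3.4}$$

If $C_0$ is large, then $q_j\ge\rho/(8J)\ge16C_2^2\theta\log n$. Conditionally on the earlier batches, Lemma 3.2 applies to $\mathcal D^j$ with $p=q_j$ and $B=\|\mathcal Z^{j-1}\|_\infty/q_j$. Using $q_j\le\rho$, we obtain, with the stated probability and for all $j$,
$$\|\mathcal Z^j\|_\infty\le4^{-j},\qquad\max_i\|(\mathsf W_i\mathcal D^j)_{(i)}\|\le\frac\lambda4\cdot\frac{4^{1-j}}{q_j}.$$

Since $q_j\ge\rho2^{-j}/8$, we have $\sum_j4^{1-j}/q_j\le32/\rho$. Thus $\mathcal Y$ is supported on $\Gamma$ and
$$\|\mathcal Y\|_\infty\le\frac{32}\rho,\qquad\max_i\Big\|\Big(\mathsf W_i\sum_j\mathcal D^j\Big)_{(i)}\Big\|\le\frac{8\lambda}\rho,\qquad\|\mathcal Z^J\|_\infty\le N^{-4}.$$
Pair (3.4) with $\Delta$ and use (3.3). □

**Proof of Theorem 2.4.**

- First, we show that $\Phi$ controls $\Delta$. Apply Lemma 3.3 to the $N$ standard basis tensors and add the inequalities. This gives $\|\Delta\|_1\le32N\Phi(\Delta)/\rho+N^{-3}\|\Delta\|_1$, so
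$$\|\Delta\|_1\le64N\Phi(\Delta)/\rho.\tag{3.5}$$
On this event, the conclusion of Lemma 3.3 implies $|\langle\mathcal Z,\Delta\rangle|\le33\rho^{-1}\|\mathcal Z\|_\infty\Phi(\Delta)$.

- Second, we bound the linear term. Apply Lemma 3.2 to $\mathcal S'$ with $B=1$ and $p=\rho$. By (3.3), $|\langle(\mathsf I-\mathsf Q)\mathcal S',\Delta\rangle|\le\Phi(\Delta)/4$. Also, for large $C_0$, the tensor $\mathcal Z=\lambda\mathcal T-\mathsf Q\mathcal S'$ satisfies
$$\|\mathcal Z\|_\infty\le C_2\sqrt{\rho\log n}\,\big(4\sqrt{\nu/n}+\sqrt\theta\big)\le\rho/132 .$$
It is independent of the batches, so $|\langle\mathcal Z,\Delta\rangle|\le\Phi(\Delta)/4$. Together these give $|\langle\lambda\mathcal T-\mathcal S',\Delta\rangle|\le\Phi(\Delta)/2$. The same argument applies to $\mathcal S''$, and averaging by (3.1) yields
$$|\langle\lambda\mathcal T-\mathcal S,\Delta\rangle|\le\Phi(\Delta)/2\quad\text{for all }\Delta.\tag{3.6}$$
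The total failure probability is at most $((N+2)J+2)N^{-4}\le1/N$.

- Last, we compare objective values. Nonzero entries of $\mathcal E$ outside $\Omega$ strictly increase the objective, so it suffices to consider $(\mathcal X_0+\Delta,\ \mathcal E_0-\mathcal P_\Omega\Delta)$. The standard subgradient inequalities give
$$\|(\mathcal X_0+\Delta)_{(i)}\|_*\ge\|(\mathcal X_0)_{(i)}\|_*+\langle U_iV_i^\top,\Delta_{(i)}\rangle+\|\mathcal P_{T_i^\perp}\Delta_{(i)}\|_*,$$
$$\|\mathcal E_0-\mathcal P_\Omega\Delta\|_1\ge\|\mathcal E_0\|_1-\langle\mathcal S,\Delta\rangle+\|\mathcal P_\Gamma\Delta\|_1 .$$
By (3.6), the objective increases by at least
$$\tfrac12\Phi(\Delta)-\tau(\|\mathcal X_0\|_\infty+\|\mathcal E_0\|_\infty)\|\Delta\|_1 .$$
By (3.5) and the assumption on $\tau$, this is positive whenever $\Delta\ne0$. □

### 3.4 Tensors Whose Polar Factors Cancel

The definition of $\mathcal T$ also applies to tensors with unequal sides. Call $\mathcal G$ an *$\epsilon$-cancelling core* if all its unfoldings have full row rank and $\|x^\top\mathcal T(\mathcal G)_{(1)}\|\le\epsilon$ for some unit vector $x$.

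**Lemma 3.4.** *There are $\epsilon$-cancelling cores of size $L\times Lw\times\dots\times Lw$ in the following cases.*

*(i) $w=1$, and $\epsilon^2$ is any number greater than $K^2\beta^{1-L}$.*

*(ii) $L\ge2$, $w\ge16L^5$ and $\epsilon^2=32K^2w\,2^{-L}$. In this case, all singular values of all unfoldings lie in $[2^{-L-1}w^{-1/2},\,1/2]$.*

*Proof.* Let $G$ be an invertible $L\times L$ matrix with polar factor $Q$ and columns $g_j$. Put $d_j=\|g_j\|$ and $D=\operatorname{diag}(d_j)$. With $\{e_{jl}\}$ the standard basis of $\mathbb R^{Lw}$, define
$$\mathcal G=w^{-1/2}\sum_{j\le L}\sum_{l\le w}g_j\otimes e_{jl}\otimes\dots\otimes e_{jl}.$$
Then $\mathcal G_{(1)}=GO$, where $O$ has orthonormal rows. Because $K\ge3$, every other unfolding has orthogonal rows, of lengths $d_j/\sqrt w$. Its polar factor is obtained by normalizing these rows. Hence
$$\mathcal T(\mathcal G)_{(1)}=PO,\qquad P=Q+h\,GD^{-1},\qquad h=(K-1)\sqrt w .$$
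It remains to choose $G$ so that $P$ has a small singular value.

**[Proof of (i)]** Let $x_1=1$ and $x_j=(K-1)\|x_{<j}\|$ for $j\geq2$, so that $\|x\|^2=\beta^{L-1}$. Let $z_j=-x_{<j}/\|x_{<j}\|$, padded with zeros. For $\delta>0$, take
$$g_1=e_1,\qquad g_j=\delta^{2j-2}e_j+\delta^{2j-3}z_j\quad(j\ge2).$$
As $\delta\to0$, we have $GD^{-1}\to[e_1,z_2,\dots,z_L]$.

We claim that $Q\to I$. The $a$th row of $G$ is $\delta^{2a-2}(e_a^\top+O(\delta))$, and $GQ^\top$ is symmetric positive definite. Symmetry gives $Q_{ba}=O(\delta)$ for $b>a$, and positivity gives $Q_{aa}\ge-O(\delta)$. So every limit point of $Q$ is an orthogonal triangular matrix with nonnegative diagonal, which must be $I$.

Consequently $P\to I+(K-1)[e_1,z_2,\dots,z_L]$, and $x^\top P\to Ke_1^\top$. Dividing by $\|x\|$ proves (i).

**[Proof of (ii)]** Let $f_L=e_L$ and $f_j=(e_j+f_{j+1})/\sqrt2$ for $j<L$. Let $Q$ have first column $f_1$ and $j$th column $(e_{j-1}-f_j)/\sqrt2$ for $j\ge2$. This matrix is orthogonal and satisfies
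$$Q_{aj}=0\ \ (a<j-1),\qquad Q_{aj}^2\le2^{j-a},\qquad Q_{L1}^2=2^{1-L}.$$
Take $G=\Sigma Q$ with $\Sigma=\operatorname{diag}(2^{-1},\dots,2^{-L})$. The first nonzero entry of each column of $Q$ is $1/\sqrt2$, so
$$2^{-j-1}\le d_j\le\min\{2^{1-j},1/2\}.$$
This gives the claim about singular values.

Put $F=\Sigma^{-1/2}QD^{1/2}$. Then $F_{aj}^2\le2$ for all $a,j$, and $F_{L1}\ge1/\sqrt2$. Direct multiplication shows that
$$P^{-1}=D^{1/2}(F^\top F+hI)^{-1}F^\top\Sigma^{-1/2}.$$
We have $\|(F^\top F+hI)^{-1}-h^{-1}I\|\le2L^2/h^2$ and $\|F^\top e_L\|\le\sqrt{2L}$. Since $h\ge8L^{5/2}$ and $d_1\ge1/4$,
$$(P^{-1})_{1L}\ge\frac{\sqrt{d_12^L}}{h}\Big(\frac1{\sqrt2}-\frac{2\sqrt2\,L^{5/2}}{h}\Big)\ge\frac{2^{L/2}}{4\sqrt2\,h}.$$
Thus $\sigma_{\min}(P)^2\le32h^22^{-L}\le\epsilon^2$. □

For an $\epsilon$-cancelling core, $\|A_1^{-1}\|\ge1/\epsilon$. Taking $L=r$ in (i) and padding with zeros completes the proof of Theorem 2.3.

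**Lemma 3.5.** *Suppose that an $\epsilon$-cancelling core exists whose side lengths sum to $r\le n/2$, and let $1\le m\le n/2$. Then there is a tensor $\mathcal X$ of side $n$, with all ranks equal to $r$, such that*
$$\nu(\mathcal X)\le\max\{K^2(4r)^K,\ \epsilon^2(4r)^{K-1}n/m\}.\tag{3.7}$$
*Its nonzero singular values are those of the unfoldings of the core. Each of its column spaces contains the indicator vector of $[m]$. For small $|t|$, the tensor $\mathcal X_t=\mathcal X+t\mathbf 1_{[m]^K}$ has the same column spaces, and $\nu(\mathcal X_t)$ and $\kappa(\mathcal X_t)$ are continuous in $t$.*

*Proof.* Let $\mathcal C$ be the orthogonal direct sum of the $K$ tensors obtained by cyclically permuting the modes of the core. It has side $r$, and all its unfoldings have full row rank. Each mode contains one copy of the cancelling vector $x$. Change orthonormal bases so that this copy is the first basis vector.

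Every entry of $\mathcal T(\mathcal C)$ has magnitude at most $K$. An entry with exactly one index equal to $1$ has magnitude at most $\epsilon$. An entry with two such indices is zero, because the copies of $x$ belong to different summands.

Let $U\in\mathbb R^{n\times r}$ have as columns the normalized indicators of disjoint sets. Take the first set to be $[m]$, and the others of size $\lfloor n/(2r)\rfloor\ge n/(4r)$. Put $\mathcal X=\mathcal C\times_1U\cdots\times_KU$. Then $\mathcal T(\mathcal X)=\mathcal T(\mathcal C)\times_1U\cdots\times_KU$, which gives (3.7).

Passing to $\mathcal X_t$ changes only the entry $(1,\dots,1)$ of $\mathcal C$. Full row rank is an open condition, and polar factors and condition numbers are continuous on matrices of full row rank. □

**Proof of Theorem 2.5.**

**[Proof of (a)]** Let $w=\lceil16(\log_2n)^5\rceil$, and let $L$ be the largest integer with $2^L\sqrt w<\kappa$. For large $n$, we have $2\le L\le\log_2n$ and $m\le n/2$. Lemma 3.4(ii) provides a core with
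$$\epsilon^2\le64K^2w^{3/2}/\kappa,\qquad r=O(\log^6n).$$
The tensor of Lemma 3.5 has $\kappa(\mathcal X)\le2^L\sqrt w<\kappa$. The two terms in (3.7) are $O(\log^{6K}n)$ and $O(\nu\ell^{-1}\log^{6K+3/2}n)$, so $\nu(\mathcal X)<\nu$. Hence $\mathcal X$ and $\mathcal X_t$ both belong to $\mathfrak C(\nu,\kappa)$ for some $t\ne0$.

With probability $(1-\rho)^{m^K}$, no entry of $[m]^K$ is observed, and the two tensors produce the same data. This proves the first claim.

For the Singleton model in mode $k$, consider either tensor and let $y$ be the indicator vector of $[m]$. Since $y\in\operatorname{range}(U_k)$, there is a $b$ with $y^\top U_kV_k^\top e_b\ne0$. The nuclear norm has this nonzero number as its two-sided derivative in the direction $ye_b^\top$, because $\mathcal P_{T_k^\perp}(ye_b^\top)=0$. With probability $(1-\rho)^m$ this direction is entirely unobserved, and the true tensor is then not a minimizer.

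**[Proof of (b)]** The obstruction here is that of [14]. Let $r$ be the largest power of two not exceeding $\nu/(K^22^K)$, and let $H$ be a $\pm1$ Hadamard matrix of order $r$. The core with entries
$$r^{-(K-1)/2}\prod_{j<K}H_{a_ja_{j+1}}$$
has orthonormal rows in every unfolding. Embed it using normalized indicators of $r$ disjoint sets of size $\lfloor n/r\rfloor$. The resulting tensor has $\kappa(\mathcal X)=1$, $\mathcal T(\mathcal X)=K\mathcal X$ and $\nu(\mathcal X)\le K^22^Kr\le\nu$.

The tensor $\mathcal P_\Omega\mathcal X$ is feasible, and $\|(\mathcal P_\Omega\mathcal X)_{(i)}\|_*\le\sqrt n\,\|\mathcal P_\Omega\mathcal X\|_F$, whereas $\|\mathcal X_{(i)}\|_*=r$. Success therefore requires $\|\mathcal P_\Omega\mathcal X\|_F^2\ge r^2/n$. The left side has mean $\rho r$, so Markov's inequality bounds the success probability by $\rho n/r=O(\rho n/\nu)$.

**[Proof of (c)]** Apply Lemma 3.4(i) with $L=\lceil\log_\beta n\rceil+1$ and $\epsilon^2=2K^2/n$. Then apply Lemma 3.5 with $m=1$ and $r=KL$. By (3.7), $\nu(\mathcal X)\le K^2(4r)^K$. For small $t\neq0$, the tensors $\mathcal X$ and $\mathcal X_t$ have the required properties. □

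## 4 Discussions

For tensors with equal sides, mutual incoherence alone gives exact recovery at the rate of [9] as long as $\kappa\le(n/\nu)^{1-1/K}$. Beyond that point, a box of side about $n/(\kappa\nu)$ can carry a degree of freedom that barely affects $\|\mathcal T\|_\infty$. Every method has to sample this box, and the SNN model succeeds within logarithmic factors of the rate at which that happens. Theorem 2.4 does not contain the theorem of [9], which applies for arbitrary $\kappa$ when one mode is known to be incoherent.

Three gaps remain. The logarithmic factors in Corollary 2.6 are not optimized. The critical rank is located only between $\log_\beta n$ and $K\log_\beta n$, and closing this gap appears to require understanding how far several modes can cancel at once. Finally, Lemma 3.1 uses $M\ge n^2$, so tensors with very unequal sides may obey a different law.
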